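# Counting the scenarios of directed lines whose orientations can be prescribed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Isli's ternary relation algebra of directed lines, a natural way to solve a constraint problem is to fix the orientations first and then to translate the lines. We ask how many scenarios can be solved in this way whichever admissible orientations are chosen. We answer the question for simple scenarios, in which the lines cut pairwise and no three are concurrent. Once the qualitative relative orientations of $n$ lines are fixed, there are $n^{(3/2+o(1))n}$ such scenarios. By comparison, $n^{(2+o(1))n}$ simple scenarios can be solved from any one admissible choice of orientations, and $n^{(3+o(1))n}$ are consistent. Equivalently, the number of simple line arrangements whose slopes can be prescribed arbitrarily, subject only to their order, is $n^{(3/2+o(1))n}$. These are the arrangements for which Ringel's slope conjecture holds.

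*Keywords:* Relation algebra, Spatial reasoning, Constraint satisfaction, Degrees of freedom, Line arrangements, Asymptotic enumeration.

## 1 Introduction

A directed line of the plane can rotate and it can translate. Isli's algebra $\mathcal{PA}_t$ [7] treats these two degrees of freedom separately. Each of its atoms combines a rotational atom, from the algebra $\mathcal{CYC}_t$ of Isli and Cohn [8], with a translational atom. Following Kramer's degrees of freedom analysis [10], Isli assembles a solution in two stages:

1. choose any solution of the rotational constraints; and
2. translate the lines until the translational constraints hold.

This plan rests on the independence of the two components on three lines. In [7] it is used for a coarser algebra, which forgets the order in which two cutting lines cut a third.

When that order is remembered, the plan can fail on a consistent scenario, because the first stage may choose orientations from which the second cannot finish. Call a scenario *free* if every choice in the first stage succeeds. How many free scenarios are there?

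We consider *simple* scenarios, in which the lines cut pairwise and no three are concurrent. Fix the rotational component, and let $f(n)$ be the number of free simple scenarios on $n$ lines with that component. This number does not depend on the component.

**Theorem 1.** $f(n)=n^{(3/2+o(1))n}$.

Standard arguments, recalled in Section 2, give two numbers to compare with:

1. $n^{(3+o(1))n}$ simple scenarios are solvable for *some* admissible orientations; and
2. $n^{(2+o(1))n}$ are solvable for any *one* admissible choice of orientations.

Up to a factor $n^{o(n)}$, the number of free scenarios is therefore the square root of the number of consistent ones. In geometric terms, Theorem 1 counts the arrangements that satisfy Ringel's slope conjecture [13], which is known to be false in general [11,12]. We know of no earlier upper bound with an exponent below $2$.

The lower bound comes from adding lines two at a time, with about $n^3$ choices per pair. Most of the paper concerns the upper bound. A scenario is determined by $n-2$ of its triangles, and an arbitrary triangle contributes a factor of about $n^2$ to the count. We show that in a free scenario, apart from a recursion on much smaller sets, only about $n/2$ triangles contribute this much. The others contribute a factor of about $n$ each.

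Section 2 gives the background, and Section 3 proves the lower bound. Section 4 studies the limits of solutions when orientations are pushed together. Section 5 uses these limits to decompose a free scenario, Section 6 analyses one step of the decomposition, and Section 7 proves the upper bound. Section 8 discusses related work, and Section 9 concludes.

## 2 Simple scenarios

### 2.1 Scenarios as sign maps

A consistent rotational scenario on $n\ge3$ pairwise cutting lines prescribes the cyclic order of the orientations of the lines and of their reverses. After reversing some lines and renumbering, its solutions are the *orientation vectors*
$$\theta_1<\theta_2<\dots<\theta_n<\theta_1+\pi .$$
Write line $i$ as $\{x:\langle x,u_i\rangle=b_i\}$, where $u_i=(-\sin\theta_i,\cos\theta_i)$. Put
$$[i,j]=\sin(\theta_j-\theta_i),\qquad D(i,j,l)=b_i[j,l]+b_j[l,i]+b_l[i,j].$$
We use two elementary facts. If $v$ is the vertex $i\cap j$, then
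$$\langle v,u_l\rangle-b_l=-D(i,j,l)/[i,j]. \tag{1}$$
Along line $s$, the position of $s\cap i$ minus that of $s\cap j$ is
$$D(s,i,j)/([s,i][s,j]). \tag{2}$$

The translational atoms $cc_<$ and $cc_>$ state which of two lines cuts a third one first. By (2), they prescribe the signs of $D$. We therefore identify a simple scenario on a set $X\subseteq\{1,\dots,n\}$ with an alternating map $\sigma$ from triples of distinct elements of $X$ to $\{+1,-1\}$.

**Definition 1.** A scenario $\sigma$ is *solvable at* $\theta$ if $\operatorname{sgn}D=\sigma$ for some $b$. It is *consistent* if it is solvable at some orientation vector, and *free* if it is solvable at all of them.

Every restriction of a free scenario is free.

### 2.2 Triangles

A *triangle* of a consistent scenario is a triple of lines that bounds a face in a solution. By (1), this does not depend on the solution. A triangle remains a triangle in every restriction that contains it. There are at most $n^2$ triangles.

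**Lemma 1.** *Fix $\theta$. A scenario solvable at $\theta$ is determined by some set of $n-2$ of its triangles, together with their signs.*

**Proof.** Normalise $b_1=b_2=0$ by a translation. The solutions form an open polyhedral cone in $\mathbb R^{n-2}$ whose closure contains no line. At a relative interior point of a facet exactly one triple is concurrent, so this triple bounds a face in nearby solutions. Hence the inequalities of the triangles define the cone.

The polyhedron given by $\sigma(\tau)D(\tau)\ge1$, for all triangles $\tau$, is nonempty and contains no line. Any vertex of it is a solution, and is determined by $n-2$ tight inequalities. ∎

Thus at most $2^n\binom{n^3}{n-2}=n^{(2+o(1))n}$ scenarios are solvable at a given $\theta$. For the matching lower bound, insert the lines one at a time in generic position. The $j$-th line can be placed in $\binom{j-1}{2}+1$ ways relative to the existing vertices.

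Goodman and Pollack [6] and Alon [1] showed that there are $n^{(4+o(1))n}$ labelled simple order types of $n$ points in the plane. Dualising, including the line at infinity, and dividing by the $n!$ labellings gives $n^{(3+o(1))n}$ consistent scenarios. We use this fact only for comparison.

## 3 The lower bound

**Theorem 2.** $f(n)\ge n^{3n/2}e^{-O(n)}$.

**Proof.** Choose two indices $s,t$, a free scenario $\sigma'$ on the other indices, and $j\in\{1,\dots,n-1\}$. Given $\theta$, draw $s$ and $t$ through a point $v\neq 0$ whose direction lies strictly between $\theta_j$ and $\theta_{j+1}$. Solve $\sigma'$ at $\theta$ and shrink the solution towards the origin.

Let $c,c'\notin\{s,t\}$. After sufficient shrinking, $D(s,c,c')$ has the sign of $b_s[c,c']$, and $D(s,t,c)$ has the sign of $-[s,t]\langle v,u_c\rangle$. These signs, and the corresponding ones for $t$, depend only on $j$ and on the indices. The resulting scenario $\sigma$ is therefore free. For fixed $s,t,\sigma'$, the values of $j$ give at least $n-3$ different scenarios.

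Suppose that $\sigma$ arises from two different pairs, $\{s,t\}$ and $\{s',t'\}$, named so that $s\notin\{s',t'\}$ and $s'\notin\{s,t\}$. As $c$ ranges outside both pairs, $\sigma(s,s',c)$ is a constant times $\operatorname{sgn}(c-s')$. It is also a constant times $\operatorname{sgn}(c-s)$. So one of the two cyclic intervals between $s$ and $s'$ contains no index other than $t,t'$.

Hence $s'$ and $t'$ are each within cyclic distance $3$ of $s$ or $t$, and $\sigma$ arises from at most $\binom{14}{2}=91$ pairs. This gives
$$f(n)\ge\tfrac1{91}\tbinom n2(n-3)f(n-2),$$
and the theorem follows. ∎

## 4 Pictures

**Definition 2.** A *weak orientation vector* satisfies the inequalities of Section 2.1 non-strictly, and does not make all lines parallel. A *picture* of a scenario $\sigma$ consists of a weak orientation vector and a vector $b$ such that $\sigma D\ge0$ on all triples and the lines do not all pass through one point.

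Lines of a picture may coincide, and coinciding lines count as parallel. Every nonzero sign in a picture agrees with $\sigma$. By (1), if a triangle of $\sigma$ bounds a nondegenerate triangle in a picture, then no line of the picture meets its interior.

### 4.1 Forcing lines to coincide

**Lemma 2.** *Let $\sigma$ be free on $X$, and let $\theta$ be a weak orientation vector. Take any disjoint intervals of $X$, each of size at most $k$, on each of which $\theta$ is constant. Then $\sigma$ has a picture with orientations $\theta$ in which each of these intervals gives at most $4k^{8/9}$ distinct lines.*

**Proof.** Take orientation vectors $\theta^\eta\to\theta$ as $\eta\to0$, and solutions $b^\eta$ at them. Translate and scale so that $b^\eta$ is a unit vector orthogonal to all vectors $(\langle x,u_i\rangle)_i$. Any limit point $b$ gives a picture. It remains to choose $\theta^\eta$ within each interval $I$.

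Let $s$ be a line not parallel to those of $I$ under $\theta$. The order in which the lines of $I$ cut $s$ is a linear order $\prec$ determined by $\sigma$. In the limit $D(s,i,j)=(b_j-b_i)[s,i]$ for $i,j\in I$. So $b$ is weakly monotone along $\prec$, in a direction known in advance.

Suppose that $i<j<l$ in $I$ are monotone for $\prec$. The quantity $D(i,j,l)/(\theta^\eta_l-\theta^\eta_i)$ tends to

- $b_i-b_j$, if $(\theta_j^\eta-\theta_i^\eta)/(\theta_l^\eta-\theta_i^\eta)\to0$;
- $b_l-b_j$, if $(\theta_l^\eta-\theta_j^\eta)/(\theta_l^\eta-\theta_i^\eta)\to0$.

These two limits have opposite weak signs, known in advance. One of them has the weak sign opposite to $\sigma(i,j,l)$, and choosing that alternative forces it to vanish. All lines between the two corresponding lines in the order $\prec$ then coincide.

We make such choices in rounds. At round $\nu$, the interval $I$ has been cut into $\nu$ subintervals. It is also partitioned into $g$ groups, which are $\prec$-intervals of lines already forced to coincide. Initially all groups are singletons. Stop if $g\le4\nu$.

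Otherwise choose $4\nu+1$ lines from groups spaced $\lfloor(g-1)/4\nu\rfloor$ apart. Five of them lie in one subinterval. By the Erdős–Szekeres theorem, three of these, $i<j<l$, are monotone for $\prec$. Cut the subinterval between $j$ and $l$, or between $i$ and $j$, according to the alternative required. Give the angular gap at this cut the size $\eta^\nu$. Gaps that are never cut receive the size $\eta^k$. The required ratio then tends to $0$, and $g$ decreases by at least $(g-1)/8\nu$.

At round $\nu$ we therefore have $g-1\le k\prod_{i<\nu}(1-1/8i)\le k\nu^{-1/8}$. On stopping, $g\le\min(4\nu,\,1+k\nu^{-1/8})\le4k^{8/9}$. ∎

### 4.2 Forcing lines to be concurrent

**Lemma 3.** *Let $Q$ be a picture containing a set $C$ of lines and further lines $s,z_1,\dots,z_4$. Let $J_1<\dots<J_4$ be disjoint intervals of indices avoiding $s$. Suppose that $J_i$ contains indices $c_i<z_i<c_i'$ with $c_i,c_i'\in C$, and that the following hold for every $i$:*

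*(a) in $Q$, the lines $c_i,z_i,c_i'$ have the same angle, and no line outside $J_i$ is parallel to them;*

*(b) $\sigma(s,c_i,z_i)=\sigma(s,z_i,c_i')$;*

*(c) $\sigma(z_i,e,e')=\kappa$, a sign independent of $i$, whenever $e<e'$ are in $C$ and, for some $j$, one of them is $c_j$ or $c_j'$ while the other is outside $J_j$.*

*Then $z_1,\dots,z_4$ and all lines of $C$ pass through one point in $Q$.*

**Proof.** Fix $i$ and omit it from the notation. In $Q$ we have
$$D(s,c,z)=(b_z-b_c)[s,z],\qquad D(s,z,c')=(b_{c'}-b_z)[s,z].$$
By (b), $b_z$ lies weakly between $b_c$ and $b_{c'}$. For $e\in C\setminus J$ we have $D(z,c,e)=(b_z-b_c)[z,e]$, so (c) gives $\kappa(b_z-b_c)\ge0$. Likewise $\kappa(b_z-b_{c'})\ge0$. Hence each $z_i$ coincides with a line $g_i\in\{c_i,c_i'\}$.

If $e\in C$ lies after $J_2$, then (c) gives $\kappa D(z_1,g_2,e)\ge0$ and $\kappa D(z_2,g_1,e)\ge0$. These two determinants are opposite, so both vanish and $e$ passes through $g_1\cap g_2$. In particular $g_3$ and $g_4$ do. Symmetrically, every $e\in C$ before $J_3$ passes through $g_3\cap g_4$, which is the same point. These two cases cover $C$. ∎

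## 5 Decomposing a free scenario

Fix $0<\varepsilon<1$, let $n$ be large, and put
$$k=\lceil n^{\varepsilon/20}\rceil,\qquad h=n/k^{1/10}.$$
Let $\sigma$ be a free scenario on $\{1,\dots,n\}$, and let $T$ be any set of its triangles. All estimates below are uniform in $\sigma$ and $T$.

### 5.1 Peeling and splitting

Divide the indices into consecutive *cells* of size $k$, the last possibly smaller. Give the cells increasing angles $\alpha_1,\alpha_2,\dots$ in $(-\pi/2,\pi/2)$ whose tangents are algebraically independent over $\mathbb Q$. A cell is *live* for a set $X$ if it meets $X$.

**Definition 3.** A picture of the restriction of $\sigma$ to $X$ is *admissible* if:

1. the lines of each live cell have the angle of that cell, apart from at most four *exceptional classes*, each consisting of at most $23$ consecutive live cells that share the angle of one of them; and
2. each cell gives at most $4k^{8/9}$ distinct lines.

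When $|X|>10h$, Lemma 2 provides an admissible picture for every choice of exceptional classes.

Start with $X=\{1,\dots,n\}$. A set of size at most $10h$ is declared a *final piece*. For a larger set $X$, choose an admissible picture $P$ and a point $\Omega$ so as to maximise the number of indices whose lines pass through $\Omega$. Let $W\neq\emptyset$ be the set of the other indices.

1. If $|W|<h$, *peel*: continue with $X\setminus W$.
2. If $|W|\ge h$, *split*. Call a point *rich* if at least $k^3$ distinct lines of $P$ pass through it. Continue separately, for each rich point, with the set of indices whose lines pass through it.

A triangle of $T$ contained in $X$ is passed to one of the new sets containing it, if there is one. Otherwise it is *treated* at this step. A *chain* is a maximal, possibly empty, sequence of peeling steps starting from the initial set or from a set of size greater than $10h$ produced by a split.

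**Lemma 4.** *There are $O(k^{1/10})$ splits and chains. The sizes of all peeled sets and final pieces add up to at most $n+o(n)$.*

**Proof.** Consider a split with $R\ge1$ rich points, and let $\deg\ell$ be the number of them on the line with index $\ell$. Order the rich points uniformly at random. When $\deg\ell\ge2$, let $p_\ell$ be the position of the second rich point on $\ell$. Its expectation is $2(R+1)/(\deg\ell+1)$.

The slopes of lines joining two of the first $j$ points lie in a field generated by $2j$ coordinates. By algebraic independence, at most $2j$ slopes of $P$ occur among them. Thus at most $46kj$ indices have $p_\ell\le j$, and $\sum1/p_\ell=O(k\log n)$. Taking expectations and using convexity gives
$$\sum_{\deg\ell\ge2}\deg\ell=O(kR\log n).$$
It follows that $Rk^3\le\sum_\ell\deg\ell\le|X|+O(kR\log n)$. So $R=O(n/k^3)$, and the new sets have total size at most $|X|+n/k$. Each has size at most $|X|-h$, by the choice of $\Omega$.

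Consider the sum of $|X|-h$ over the sets of size greater than $10h$ that await processing. Peeling does not increase it. A split producing $j$ such sets decreases it by at least $\max(j,1)h/3$. This proves the first assertion. The second follows because each split adds at most $n/k$ to the total size. ∎

### 5.2 Windows

A cell *dies* in a chain when its last line is removed. Cells dying at the same step are ordered arbitrarily. There are $O(nk^{-9/10})$ deaths in total.

A *window* is a union of $k^2$ cells that are consecutive in the cyclic order of the live cells, at some moment of some chain. Each death creates at most $k^2$ new windows, so there are $O(nk^{11/10})$ windows. Two indices are *close* if they lie in a common window. Parallel lines of the picture of any step are close.

At a peeling step, let $\delta(s,t)$ denote the direction, modulo $\pi$, from $\Omega$ to $s\cap t$, for non-parallel $s,t\in W$.

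**Lemma 5.** *Suppose a triangle is treated at a peeling step and contains no close pair. Then at least two of its lines belong to $W$. Its vertices lie in one closed sector between angularly consecutive lines through $\Omega$.*

**Proof.** The three lines cut pairwise in $P$, and one of them misses $\Omega$. If they are concurrent, both assertions follow. Otherwise they bound a triangle whose interior meets no line through $\Omega$, and which therefore lies in one sector. If two of its lines passed through $\Omega$, they would bound that sector. They would then lie within $46$ cyclically consecutive live cells of $X\setminus W$, and would be close. ∎

### 5.3 Stretches and epochs

Cut each chain into *stretches*, closing a stretch as soon as it has removed at least $h$ lines. Each stretch removes fewer than $2h$ lines, and there are $O(k^{1/10})$ stretches.

Put $M=10^4$, and cut each stretch into *epochs*. An epoch ends at the first step after which more than $M$ of the cells that lost a line during the epoch are still live, or else at the end of the stretch. The last two epochs of a stretch are *terminal*. Thus a non-terminal epoch is followed by an epoch that leaves more than $M$ such cells live.

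Given $w$, call an epoch *short* if it removes at most $w$ lines, *long* if it removes more than $w\log n$ lines, and *medium* otherwise. The number of values $w=k(\log n)^i$ in $[k,k^{3/2}]$ tends to infinity, and their medium ranges are disjoint. Choose one for which the medium epochs remove $o(n)$ lines in total.

## 6 The triangles of a peeling step

Throughout this section, fix a peeling step in a non-terminal epoch, with data $X,P,\Omega,W$. Let $C$ be the set of lines remaining at the end of the *next* epoch.

Reparametrise the circle of directions modulo $\pi$ so that consecutive directions of lines of $C$ in $P$ are at distance $1$. Write $d$ for the resulting distance, and apply it to lines through their directions in $P$.

### 6.1 Three peeled lines

The following lemma says, roughly, that a peeled line cannot meet two well-separated peeled lines in two unrelated directions from $\Omega$.

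**Lemma 6.** *Let $s,t,u\in W$ be pairwise more than $10$ apart. Suppose that $\delta(s,t)$ is more than $10$ from both $s$ and $t$, and that $\delta(s,u)$ is more than $10$ from both $s$ and $u$. Then $d(\delta(s,t),\delta(s,u))\le10$.*

**Proof.** By the choice of $M$, the next epoch removes seven lines whose cells meet $C$ and which are more than $200$ from each other, from $s$, and from the vertical direction. Each was removed in some picture. Put the origin at the point $\Omega$ of that picture and record the sign of the line's coefficient $b$. Four of the lines, $z_1<\dots<z_4$, have the same sign $\kappa$.

Consider the three directions $\delta(s,t),\delta(t,u),\delta(s,u)$ and the directions of the $z_i$. Around each, take the shortest closed arc that contains it in its interior and ends in directions of $C$. These arcs have length at most $2$, and each component of their union has length at most $8$.

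Contract each component to one of the directions of $P$ that it contains. This gives a weak orientation vector on $C\cup\{s,t,u,z_1,\dots,z_4\}$. (For a component containing the vertical direction, the first and last angles may now differ by $\pi$.) Let $Q$ be a picture with these orientations, given by Lemma 2.

We apply Lemma 3. Let $c_i,c_i'\in C$ have the end directions of the arc around $z_i$, and let $J_i$ consist of the indices within distance $50$ of $z_i$.

- Condition (a) holds by construction.
- In $P$, the lines $c_i,z_i,c_i'$ pass through $\Omega$ with distinct directions, and $s$ misses $\Omega$. This gives (b).
- The two lines in (c) are separated by more than $23$ cells meeting $C$. They therefore cut at the point $\Omega$ of the picture in which $z_i$ was removed. This gives (c).

So $C$ and the $z_i$ are concurrent in $Q$. Take their common point as origin, and write the lines of $Q$ as $y=a_ix+q_i$. Since $Q$ is a picture, $(q_s,q_t,q_u)\ne0$.

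In $P$, the vertex $s\cap t$ lies strictly inside the double wedge between two lines of $C$ with the end directions of the arc around $\delta(s,t)$. By (1), the same sign conditions hold weakly in $Q$, where these two lines coincide. So $s\cap t$ lies on this common line in $Q$. The same holds for the other two vertices.

Let $e_1,e_2,e_3$ be the slopes of the contracted arcs of $\delta(s,t),\delta(t,u),\delta(s,u)$. Then
$$q_s(a_t-e_1)=q_t(a_s-e_1),\quad q_t(a_u-e_2)=q_u(a_t-e_2),\quad q_u(a_s-e_3)=q_s(a_u-e_3).$$
Since this system has a nonzero solution, we obtain Ceva's relation
$$(a_t-e_1)(a_u-e_2)(a_s-e_3)=(a_s-e_1)(a_t-e_2)(a_u-e_3). \tag{3}$$
All six slopes are taken from an algebraically independent set, so (3) is a polynomial identity in the distinct ones.

By hypothesis, $a_s,a_t,a_u$ are distinct, $e_1\notin\{a_s,a_t\}$, and $e_3\notin\{a_s,a_u\}$. At most one of the six factors can vanish, so by (3) none does. By unique factorisation, the pair $\{a_t,e_1\}$ equals $\{a_u,e_3\}$ or $\{a_t,e_2\}$.

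In the first case $e_1=a_u$ and $e_3=a_t$, and matching the other factors gives $e_2=a_s$. The two sides of (3) are then opposite, which is impossible. So $e_1=e_2$, and (3) reduces to $(e_1-e_3)(a_u-a_s)=0$. Hence $\delta(s,t)$ and $\delta(s,u)$ lie in the same component. ∎

### 6.2 Short epochs

Call the step a *seed step* if both its epoch and the next one are short. In this case $|X\setminus C|\le2w$. The distance $d$ then differs by $O(w)$ from the cyclic distance counted in live cells of $X$.

Consider the triangles of $T$ treated at this step that contain no close pair. The lines of such a triangle $\tau$ are pairwise more than $k^2/2$ apart. Let $\delta(\tau)$ be $\delta(s,t)$ for a fixed pair of its lines in $W$. By Lemma 5, the directions of all its vertices, and that of its line outside $W$ if there is one, are within $1$ of $\delta(\tau)$.

Call a line of $\tau$ *proper* if it is more than $11$ from $\delta(\tau)$. At least two lines of $\tau$ are proper, and proper lines belong to $W$. Call $\tau$ *inner* if it has three proper lines, and *outer* otherwise. Select *seeds* among these triangles as follows.

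1. Start with the partition of $W$ into singleton *components*. While some inner triangle meets three components, select it and merge them.
2. While some outer triangle has its proper lines in two different components not yet used in this stage, select it. Both components are now used.

The *zone* of an outer seed is the union of its two components and of three windows of $X$, centred at the cells of its three lines. Two indices are *linked* if they lie in a common component or a common zone.

**Lemma 7.** *A seed step has at most $|W|/2$ seeds. Every triangle of $T$ treated at the step contains a close pair or a linked pair.*

**Proof.** If there are $i$ inner seeds, there are $|W|-2i$ components, and hence at most $|W|/2-i$ outer seeds.

Lemma 6 gives the following rule. Suppose that $\tau$ and $\tau'$ share a proper line, and have further proper lines, one from each, more than $10$ apart. Then $d(\delta(\tau),\delta(\tau'))\le12$. Such further lines always exist when one of the two triangles is inner.

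Let $\tau$ contain no close pair and no pair within one component. By stage 1 it is outer. Name its proper lines $s,u$ and its third line $p$. By stage 2, we may assume that the component of $s$ is used by an outer seed $\tau_0$. Let $s_0$ be the proper line of $\tau_0$ in that component, $t_0$ its other proper line, and $p_0$ its third line.

If the component is a singleton and $d(u,t_0)\le10$, then $s$ and $u$ both lie in the zone of $\tau_0$. In every other case the rule applies, either directly or along a path of inner seeds in the component. It gives $d(\delta(\tau),\delta(\tau_0))=O(|W|)=O(w)$. Hence $d(p,p_0)=O(w)$. Since $w\le k^{3/2}$, the line $p$ lies in the window centred at $p_0$, so $s$ and $p$ are linked. ∎

### 6.3 The last step of an epoch

**Lemma 8.** *Suppose the step is the last of its epoch, and let $m$ be the number of deaths during this step and the next epoch. Then one can mark $O(1+m)$ cells, and choose a set $\Pi\subseteq C$ of $O(k+m)$ lines, with the following property. If a triangle $\{z,s,p\}$ has $z,s\in W$ and $p\in X\setminus W$, and contains no close pair, then either*

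1. *both $z$ and $s$ lie in marked cells; or*
2. *$p$ belongs to $\Pi$ or is removed in the next epoch.*

**Proof.** Call a live cell of $X$ *regular* if there are $100$ live cells on each side of it in the linear order, and all these $201$ cells meet $C$ and belong to no exceptional class. Call its lines regular too. All but $O(1+m)$ live cells are regular. Any line of $X$ within distance $100$ of a regular line is close to it.

*Claim.* Let $s\in W$, and let $Z\subseteq W\setminus\{s\}$ consist of regular lines such that the lines of $Z\cup\{s\}$ are pairwise more than $100$ apart. Then at most six $z\in Z$ satisfy $d(\delta(s,z),z)\le10$.

Suppose there are seven. With $\Omega$ as origin, four of them, $z_1<\dots<z_4$, have coefficients $b$ of the same sign. Let $J_i$ be the union of the $23$ live cells centred at $z_i$. Choose $c_i,c_i'\in C$ in the first and last of these cells. Let $Q$ be an admissible picture of $X$ with exceptional classes $J_1,\dots,J_4$.

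We apply Lemma 3 to $Q$, with $X\setminus W$ in the role of $C$. Condition (a) is immediate, and (c) is read from $P$. In $P$, the direction $\delta(s,z_i)$ lies strictly inside the arc from $c_i$ to $c_i'$, and the direction of $s$ lies outside it. So $s\cap z_i$ lies between $s\cap c_i$ and $s\cap c_i'$, and (2) gives (b).

Hence $X\setminus W$ and the four $z_i$ are concurrent in $Q$. This contradicts the maximal choice of $P$ and $\Omega$, and proves the claim.

Now let $(z,s,p)$ be as in the statement, with $z$ regular, and put $\delta=\delta(z,s)$. Then $d(z,s)>100$ and $d(z,p)>100$, while $d(\delta,p)\le1$ by Lemma 5.

Suppose first that $d(\delta,s)\le10$. The arc from $p$ to $s$ has length at most $11$, yet it contains the directions of at least $k^2-2$ live cells, because $p$ and $s$ are not close. Only $O(1)$ of those cells meet $C$. So $p$ is within distance $11$ of a *wide gap*, meaning a closed arc between consecutive directions of $C$ that contains the directions of at least $k$ of the $m$ dying cells. There are at most $2m/k$ wide gaps.

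Call the remaining triples $(z,s,p)$ *generic*. Choose a maximal family $(z_i,s_i,p_i)$, $1\le i\le r$, of generic triples such that the $z_i$ are pairwise more than $100$ apart, and so are the directions $\delta_i=\delta(z_i,s_i)$. For $i\neq j$, call $(i,j)$ *bad* if
$$d(\delta(z_i,z_j),z_j)\le10\quad\text{or}\quad d(s_i,z_j)\le10 .$$
For each $i$, the claim allows at most six $j$ of the first kind, and there is at most one of the second kind.

If neither $(i,j)$ nor $(j,i)$ is bad, apply Lemma 6 to $(z_i,s_i,z_j)$ and to $(z_j,s_j,z_i)$. Both $\delta_i$ and $\delta_j$ are then within $10$ of $\delta(z_i,z_j)$, a contradiction. Hence $\binom r2\le7r$, and $r\le15$.

Mark the non-regular live cells and the live cells within distance $100$ of some $z_i$. Let $\Pi$ consist of the lines of $C$ within distance $101$ of some $\delta_i$, or within distance $11$ of a wide gap. Both size bounds hold.

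If a triangle has an unmarked line in $W$, take that line as $z$. Either $p$ is within $11$ of a wide gap, or the triple is generic and, by maximality, $\delta$ is within $100$ of some $\delta_i$. Since $X\setminus W$ consists of $C$ and the lines removed in the next epoch, alternative 2 holds. ∎

## 7 The upper bound

### 7.1 Describing a set of triangles

**Theorem 3.** *Let $T$ be a set of triangles of a free simple scenario $\sigma$ on $n$ lines. There are sets of indices $F$, called pieces, and a partition of $T$ into sets $T_0$, $S$ and $T_F$, one for each piece, such that:*

1. *each piece has size $O(h)$, and $T_F$ consists of triangles of the restriction of $\sigma$ to $F$;*
2. *$\sum_F|F|+2|S|\le n+o(n)$; and*
3. *$T_0$ is contained in a set of at most $n^{2+\varepsilon}$ triples, determined by a record and by the members of $S$ with some attached labels. There are $n^{o(n)}$ possible records. Given the record, there are at most $n^{3+\varepsilon}$ possible labelled members of $S$.*

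**Proof.** We define the record, the seeds and the pieces, and then distribute the triangles.

*The record.* For each chain, record its initial live cells and the order of its deaths. This has $n^{o(n)}$ possibilities and determines the windows.

A *sketch* of a set of lines at a step specifies:

- the chain, and the number of its deaths up to the end of the step;
- the distinct lines that each cell contributes to the set, with their angles; and
- the signs of $D$ on all triples formed from these lines and the lines through $\Omega$ with angles $\alpha_j$.

Let $N\geq 1$ be the number of pairs (cell, distinct line) in the sketch. With $\Omega$ as origin, the signs are those of $O(n^3)$ linear forms in $N$ variables. So there are $n^{O(N)}$ possible sketches of size $N$.

Add the following to the record.

1. At each split, sketch $X$. At the last step of each terminal long epoch, sketch $W$. There are $O(k^{1/10})$ such steps, each with $N=O(nk^{-1/9})$.
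2. At each non-seed step of a short or medium epoch, sketch $W$. These steps remove $o(n)$ lines in total. Indeed, medium epochs remove $o(n)$ lines, and the short epochs preceding them remove fewer. Short epochs preceding long ones remove $O(n/\log n)$ lines, and terminal short epochs remove $O(wk^{1/10})$.
3. At the last step of each non-terminal long epoch, sketch the lines of $W$ in the marked cells of Lemma 8, if there are any. Here $N=O((1+m)k^{8/9})$.
4. At any other step of a long epoch at which $m\ge1$ cells die, sketch $W$. It meets at most $M+m$ cells, so $N=O(mk^{8/9})$.
5. At the remaining steps of long epochs, list the pairs of cells that meet $W$, without repetition. An epoch with $m$ deaths contributes at most $M(M+m)$ pairs. To see this, note that at most $M+m$ cells lose a line before its last step, and that each is paired with at most $M$ cells that first lost a line no later than it did.

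There are $O(n/(k\log n))$ long epochs and $O(nk^{-9/10})$ deaths, and each death is counted a bounded number of times. Since $1/10<1/9$ and $8/9<9/10$, the sketches have total size $o(n)$, and $o(n)$ pairs are listed. So there are $n^{o(n)}$ records.

*The seeds.* Let $S$ be the set of all seeds. Label each with its chain and its proper lines, and label an outer seed also with its three windows. Given the record, the number of possible labelled seeds is
$$O\big(k^{1/10}(nk^{11/10}k^3)^3\big)\le n^{3+\varepsilon}.$$
The peeled sets of one chain are disjoint. The labelled seeds therefore determine all nonsingleton components and all zones, and hence all linked pairs.

*The pieces.* Take the final pieces, and one more piece for each stretch. The latter contains all lines removed at the non-seed steps of the stretch. For each non-terminal long epoch of the stretch, it also contains the set $\Pi$ of Lemma 8 and the lines removed in the next epoch.

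For one long epoch this adds $O(w+m)$ lines, because the next epoch is already included unless it is short. The additions total $o(n)$, and each piece has size $O(h)$. Together with Lemmas 4 and 7, this proves assertion 2.

*The distribution.* Triangles that reach a final piece are assigned to it. Consider the other non-seed triangles.

There are $O(n^2k^{8})$ triples containing a close pair, a linked pair, or lines from a listed pair of cells. Put the triangles of this kind in $T_0$. By Lemma 7, this covers all seed steps.

A remaining triangle treated at a split either bounds a face of $P$ or is concurrent at a point that is not rich. Given two of its lines in the sketch, there are $O(k^3)$ choices for the third. Each line of the sketch stands for at most $23k$ indices. Over all splits, the record confines these triangles to $O(n^2k^7)$ triples. Put them in $T_0$.

A remaining triangle treated at a peeling step has at least two lines in $W$, by Lemma 5. If it has three, assign it to the piece of the stretch. Do the same in alternative 2 of Lemma 8.

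Every triangle still left is $\{s,t,p\}$, where $s,t\in W$ were sketched at that step and $p\notin W$. The sketch locates $\delta(s,t)$ among the angles $\alpha_j$, and the record gives the live cells of $X\setminus W$. By Lemma 5, $p$ lies in one of $O(1)$ such cells nearest to that location. A sketch of size $N$ thus confines these triangles to $O(N^2k^3)$ triples, which makes $O(n^2k^3)$ in total. Put them in $T_0$.

Since $k=\lceil n^{\varepsilon/20}\rceil$, the sets confining $T_0$ have total size at most $n^{2+\varepsilon}$. ∎

### 7.2 Proof of Theorem 1

Put
$$\Phi(n)=\sum_T n^{-(1+\varepsilon)|T|},$$
where $T$ ranges over all sets of triples that consist of triangles of some free scenario on $n$ lines. By Lemma 1, applied at any fixed $\theta$,
$$f(n)\le2^n\,n^{(1+\varepsilon)n}\,\Phi(n). \tag{4}$$
Let $\gamma=\limsup\log\Phi(n)/(n\log n)$. It is finite, since $\Phi(n)\le f(n)(1+1/n)^{n^2}$ and $f(n)\le n^{O(n)}$. We show that $\gamma\le1/2$.

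Suppose that $\gamma>1/2$, and take $c>\gamma$. There is a constant $K$ with $\Phi(j)\le K^jj^{cj}$ for all $j\ge1$.

Apply Theorem 3 to each $T$. Call a piece *heavy* if $|T_F|>|F|/2$. Discard the other pieces and move their triangles, unlabelled, into $S$. If the heavy pieces have total size $n'$, then $n'\le n+o(n)$ and
$$|S|\le m_0=(n-n')/2+o(n).$$
There are $n^{o(n)}$ choices for the record and for the sequence of sizes of the heavy pieces. Fix these, and bound the remaining factors of the sum.

1. The choice of $S$, with its labels, contributes at most
$$\sum_{m\le m_0}\frac{(2n^{3+\varepsilon})^m}{m!}\,n^{-(1+\varepsilon)m}\le n^{m_0}e^{2n}.$$
2. Given $S$, the choice of $T_0$ contributes at most $(1+n^{-1-\varepsilon})^{n^{2+\varepsilon}}\le e^n$.
3. A heavy piece of size $j$, together with its triangles, contributes at most
$$\binom nj\Big(\frac jn\Big)^{j/2}\Phi(j)\le(eK)^j\,n^{j/2}\,j^{(c-1/2)j}.$$
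The factor $(j/n)^{j/2}$ arises because there are more than $j/2$ triangles, each weighted by $n^{-1-\varepsilon}$ instead of $j^{-1-\varepsilon}$.

Every piece has size $O(n^{1-\beta})$, where $\beta=\varepsilon/200$. Multiplying the bounds gives
$$\Phi(n)\le n^{\left(1/2+(1-\beta)(c-1/2)+o(1)\right)n}.$$
Letting $c$ decrease to $\gamma$, we obtain $\gamma-1/2\le(1-\beta)(\gamma-1/2)$, a contradiction.

So $\gamma\le1/2$, and (4) gives $f(n)\le n^{(3/2+\varepsilon+o(1))n}$. As $\varepsilon$ is arbitrary, Theorem 2 completes the proof. ∎

**Corollary 1.** *Among the simple scenarios solvable at any given orientation vector, the proportion that are free is $n^{-(1/2+o(1))n}$.*

## 8 Related work

### 8.1 Ringel's slope conjecture

Ringel [13] conjectured that the slopes of a simple line arrangement can be prescribed arbitrarily, subject to their order. Las Vergnas [11] disproved this, and Richter and Sturmfels [12] gave a counterexample with six lines. Those results show that non-free scenarios exist. Theorem 1 determines the growth exponent of the free ones.

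### 8.2 Discriminantal arrangements and rhombic tilings

For fixed $\theta$, the hyperplanes $D=0$ form a discriminantal arrangement, whose chambers correspond to the coherent rhombic tilings of a zonogon. Edelman and Reiner [3] classified the cases in which all tilings are coherent. Felsner and Ziegler [5] studied the relation of these chambers to the higher Bruhat orders. The set of chambers depends on $\theta$. For example, six lines with slopes $1,2,3,4,5,6$ give $888$ chambers, whereas slopes $1,2,3,4,5,7$ give $892$ [4, Example 3.1]. In this language, $f(n)$ counts the chambers common to all these arrangements, or the tilings that are coherent for every shape of the $2n$-gon.

### 8.3 Sources of the techniques

Several ingredients have precedents.

1. Finding triangles by translating lines until a face collapses is classical; see Shannon [14].
2. The count in Lemma 4 is a weak form of the sparsity of incidence structures with generic directions, studied by Whiteley [15].
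3. The step in Section 3 joins two mutually avoiding configurations. Such joins underlie the decomposition of order types of Bouvel, Féray, Goaoc and Koechlin [2].
4. Confining most of an object to a small set, determined by a short description, is the counting principle of Kleitman and Winston [9].

## 9 Conclusion and further work

For simple scenarios with a fixed rotational component, the exponent of $n^n$ is $3$ when the orientations may be chosen, $2$ when they are given, and $3/2$ when every admissible choice must work.

Our argument leaves three questions open:

1. whether $f(n)=n^{3n/2}e^{O(n)}$, which would match Theorem 2;
2. whether free simple scenarios can be recognised in polynomial time; and
3. how many free scenarios there are when parallel or concurrent lines are allowed.
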